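\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\DBU}{\textup{DBU}}
\newcommand{\MC}{\textup{MC}}
\newcommand{\FPT}{\textup{FPT}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\pPSPACE}{\textup{para-PSPACE}}
\newcommand{\AW}{\ensuremath{\mathrm{AW}[*]}}
\newcommand{\FOr}{\ensuremath{\mathrm{FO}_{\mathrm{rank}}}}
\newcommand{\FOv}{\ensuremath{\mathrm{FO}_{\mathrm{var}}}}
\newcommand{\aL}{\mathsf{L}}
\newcommand{\aR}{\mathsf{R}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\eps}{\varepsilon}
\newcommand{\str}{\mathfrak{A}}
\newcommand{\s}[1]{\mathsf{#1}}
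\newcommand{\tow}{\operatorname{tow}}
\newcommand{\problem}[3]{\begin{framed}\noindent #1\par
\noindent\textit{Instance:} #2\par\noindent\textit{Question:} #3\end{framed}}

\title{An Exact Classification of the Parameterized Complexity\\ of Dynamic Belief Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Belief Update is a model checking problem for dynamic epistemic logic that serves as a model of theory of mind. Van de Pol, van Rooij and Szymanik proved it PSPACE-complete and introduced seven parameters for it. We extend their theorem by determining the complexity of all 128 parameterizations up to fpt-reductions. Of these, 35 are known to be fixed-parameter tractable. We show that each of the other 93 is equivalent to first-order model checking with one of four parameters: a constant (para-PSPACE-complete), the number of variables, the quantifier rank, or the length of the sentence (\AW-complete). All lower bounds hold for single-pointed S5 models without postconditions. For PSPACE-hardness, two agents, one proposition, a fixed formula and two fixed announcements made in turn are enough. Finally, unless $\FPT=\AW$, exactly three of the tractable parameterizations require a non-elementary dependence on the parameter.
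\end{abstract}

\section{Introduction}

Two people are playing cards. With every card that is put down, each of them revises an opinion about what the other holds, and about what the other has worked out by now. The ability to keep track of such things is called theory of mind (ToM). People exercise it with apparent ease, although formal accounts of it lead to hard computational problems. One response is to look for quantities that are small in everyday situations and that make these problems easy when they are small \cite{vanrooij}.

Van de Pol, van Rooij and Szymanik \cite{prs16,prs18} took this approach to the following problem, which they formalized in dynamic epistemic logic (DEL).

\problem{\DBU{} (informal) -- \textsc{Dynamic Belief Update}}
{A situation, some actions that take place one after another, and a statement about what the agents believe.}
{Does the statement hold once all the actions have taken place?}

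Their main theorem says that \DBU{} is \PSPACE-complete, even for single-pointed S5 models. They also introduced seven parameters: the number of agents~($a$), the maximum size of a precondition~($c$), the maximum number of events in an action~($e$), the size~($f$) and modal depth~($o$) of the statement, the number of propositions~($p$), and the number of updates~($u$). Each set $\kappa$ of parameters gives a parameterized problem $\kappa$-\DBU.

Other proofs of \PSPACE-hardness, for less restricted models, are due to Aucher and Schwarzentruber \cite{as} and to Bolander, Jensen and Schwarzentruber \cite{bjs}. De Haan and van de Pol \cite{hp} later showed that two agents, three propositions and semi-private announcements suffice, with no bound on the size of the preconditions or of the statement. On the parameterized side, Bolander and Lequen \cite{bl} settled the cases that had been left open, so the border of fixed-parameter tractability is known for all 128 sets $\kappa$. That border is drawn with NP-hardness and W[1]-hardness proofs, which do not say how much of the \PSPACE-hardness remains on the intractable side. To our knowledge, no completeness result was known for any intractable parameterization that includes~$u$.

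We give matching upper and lower bounds for all the intractable parameterizations (Theorem~\ref{thm:main} and Table~\ref{tab:main}). The \PSPACE-completeness theorem corresponds to $\kappa=\emptyset$. In the table, \AW, \FOr{} and \FOv{} are the classes of problems that fpt-reduce to first-order model checking parameterized by length, by quantifier rank and by number of variables, respectively. The last class can also be described by alternating machines that use fpt time and $g(k)\log n$ space (Proposition~\ref{prop:machine}). For example, the two problems left open in \cite{prs16}, $\{a,c,p\}$-\DBU{} and $\{c,f,p,u\}$-\DBU, are complete for \pPSPACE{} and for \AW, respectively.

\begin{table}[t]
\centering
\begin{tabular}{@{}cllr@{}}
\toprule
Row & Condition on $\kappa$ & Complexity of $\kappa$-\DBU & Sets\\
\midrule
1 & $u\notin\kappa$ & \pPSPACE-complete & 64\\
2 & $e\in\kappa$ & in \FPT{} \cite{prs16} & 32\\
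3 & $\{a,c,p\}\subseteq\kappa$ and $\kappa\cap\{f,o\}\neq\emptyset$ & in \FPT{} \cite{bl} & 3\\
4 & $\{c,f\}\subseteq\kappa$ & \AW-complete & 6\\
5 & $\{c,o\}\subseteq\kappa$ & \FOr-complete & 3\\
6 & none of the above & \FOv-complete & 20\\
\bottomrule
\end{tabular}
\caption{The classification. Each $\kappa$ belongs to the \emph{first} row whose condition it meets. In particular, $u\in\kappa$ in rows 2--6.}
\label{tab:main}
\end{table}

The first row rests on a strong form of \PSPACE-hardness, in which the statement is fixed and the same two announcements are repeated throughout (Theorem~\ref{thm:fixed}). We also distinguish the two tractable rows. Unless $\FPT=\AW$, the problems in row~3 have no fpt-algorithm whose dependence on the parameter is bounded by a tower of exponentials of fixed height (Theorem~\ref{thm:elementary}).

Our treatment of a bounded number of updates owes much to work on products of transition systems. Demri, Laroussinie and Schnoebelen \cite{dls} related modal model checking on such products to \AW. G\"oller \cite{goller} proved non-elementary lower bounds in that setting, in the style of Frick and Grohe \cite{frick}. The comparison of encoded numbers in Lemma~\ref{lem:few} adapts a technique from these last two papers and from \cite{gjl}. Further sources are named where we use them.

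Section~\ref{sec:prelim} fixes the logical and complexity-theoretic notions, and Section~\ref{sec:model} defines \DBU. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:discussion} considers what they mean for \DBU{} as a model of ToM.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic Epistemic Logic}

We use the framework of \cite{prs16}; see \cite{dhk} for background. Given finite sets of agents and propositions, formulas are generated by
\[
\varphi::=q\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid B_i\varphi,
\]
where $q$ is a proposition and $i$ is an agent. The other connectives, $\top$, $\bot$ and $\hat B_i=\neg B_i\neg$ are abbreviations. The \emph{size} of a formula counts occurrences of propositions and operators. Its \emph{modal depth} is the nesting depth of the operators $B_i$.

\begin{definition}[States and actions]
An \emph{epistemic model} $M$ has a finite set of worlds, a relation $\to_i$ on the worlds for each agent $i$, and a valuation. The formula $B_i\varphi$ holds at $w$ if $\varphi$ holds at every $w'$ with $w\to_i w'$. A \emph{state} is a model with a non-empty set of designated worlds. It satisfies a formula if all its designated worlds do.

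An \emph{action} has a finite set of events, a relation $\to_i$ on the events for each agent $i$, and a non-empty set of designated events. Each event $x$ has a precondition $\pre(x)$, which is a formula, and a postcondition $\post(x)$, which is a conjunction of literals.
\end{definition}

A state or action is \emph{S5} if its relations are equivalence relations, and \emph{single-pointed} if it has one designated element. An action has \emph{no postconditions} if all its postconditions are~$\top$.

\begin{definition}[Product update]
For a state $s$ and an action $\alpha$, the worlds of $s\otimes\alpha$ are the pairs $(w,x)$ such that $\pre(x)$ holds at $w$. We have $(w,x)\to_i(w',x')$ if $w\to_iw'$ and $x\to_ix'$. A pair is designated if both its components are. A proposition $q$ is true at $(w,x)$ if $\post(x)\models q$, or if $q$ is true at $w$ and $\post(x)\not\models\neg q$. A sequence of actions is \emph{applicable} in $s$ if some designated world remains after all the updates.
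\end{definition}

Two kinds of S5 action without postconditions will be used. A \emph{public announcement} has a single event. A \emph{semi-private announcement} of $(\pi_0,\pi_1)$ to agent $i$ has events $0$ and $1$ with preconditions $\pi_0$ and $\pi_1$. Event $0$ is designated, the relation of $i$ is the identity, and the other relations are total.

The \emph{relativization} $\chi^\delta$ is obtained from $\chi$ by recursively replacing each $B_i\xi$ by $B_i(\delta\to\xi^\delta)$. At a world satisfying $\delta$, it holds if and only if $\chi$ holds there in the submodel of worlds satisfying $\delta$.

\subsection{Parameterized Complexity Theory}

We follow \cite{fg06}. Below, $n$ is the input size, $k$ is the parameter and $g$ stands for a computable function. The classes \FPT, XP and \pPSPACE{} contain the problems that are decidable in time $g(k)n^{O(1)}$, in time $g(k)n^{g(k)}$ and in space $g(k)n^{O(1)}$, respectively. An \emph{fpt-reduction} is a many-one reduction that runs in time $g(k)n^{O(1)}$ and produces a parameter of at most $g(k)$. Hardness for parameterized classes refers to these reductions. A problem that is \PSPACE-hard for a constant bound on its parameter is \pPSPACE-hard \cite{fg03}.

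\problem{\MC{} -- \textsc{First-Order Model Checking}}
{A finite relational structure $\str$, with its elements and tuples listed explicitly, and a first-order sentence $\theta$.}
{Does $\str\models\theta$ hold?}

We assume that $\theta$ has at least one variable and is built from atoms, including equalities, by $\neg$, $\wedge$ and $\exists$. The problem \MC{} is \PSPACE-complete, so with a constant parameter it is \pPSPACE-complete. Parameterized by the length $|\theta|$, it is \AW-complete \cite{dft,fg06}.

\begin{definition}
\FOr{} is the class of problems that fpt-reduce to \MC{} parameterized by the quantifier rank of $\theta$. \FOv{} is defined in the same way, with the number of distinct variables in $\theta$ as the parameter.
\end{definition}

If every bound variable is named after the nesting depth of its quantifier, then a sentence of rank $k$ uses at most $k$ variables. Hence
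\[
\FPT\subseteq\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\dots\subseteq\AW\subseteq\FOr\subseteq\FOv\subseteq\mathrm{XP}\cap\pPSPACE.
\]
The parameterization by variables was studied by Papadimitriou and Yannakakis \cite{py}, who showed it to be W[P]-hard.

Let $\exp_0(k)=k$ and $\exp_{r+1}(k)=2^{\exp_r(k)}$, and put $\tow(h)=\exp_h(1)$. An fpt-algorithm is \emph{elementary} if it runs in time $\exp_r(k)\,n^{O(1)}$ for some fixed $r$.

\section{The Dynamic Belief Update Model}\label{sec:model}

The computational-level model of \cite{prs16} is the following problem.

\problem{\DBU{} (formal) -- \textsc{Dynamic Belief Update}}
{Finite sets of agents and propositions, a state $s_0$, a sequence $\alpha_1,\dots,\alpha_u$ of actions that is applicable in $s_0$, and a formula $\varphi$.}
{Does $s_0\otimes\alpha_1\otimes\dots\otimes\alpha_u$ satisfy $\varphi$?}

As in \cite{prs16}, applicability is an assumption on the input. We call an instance \emph{plain} if its state and actions are single-pointed and S5 and there are no postconditions. All our lower bounds use plain instances. They therefore also apply to the KD45 models that are used to represent fallible belief. Our upper bounds allow arbitrary relations, postconditions and multi-pointed models.

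\section{Complexity Results}\label{sec:results}

\subsection{PSPACE-completeness with Two Fixed Announcements}

\begin{theorem}\label{thm:fixed}
There are two semi-private announcements $\alpha_\aL$ and $\alpha_\aR$, over two agents $\aL,\aR$ and one proposition $y$, such that \DBU{} is \PSPACE-complete on the plain instances whose formula is $B_\aL y$ and whose sequence of actions has the form $\alpha_\aL,\alpha_\aR,\dots,\alpha_\aL,\alpha_\aR$.
\end{theorem}

\begin{proof}
\DBU{} is in \PSPACE{} by \cite[Theorem~2]{prs16}. For hardness we reduce from the truth problem for quantified Boolean formulas
\[
\Phi=\forall x_1\exists x_2\cdots\forall x_m.\,\psi,
\]
where $m$ is odd, the quantifiers alternate, and $\psi$ is in 3CNF \cite{sm}. Put $\psi_m=\psi$ and $\psi_{i-1}=\exists x_i\neg\psi_i$. Then $\Phi$ is true if and only if $\psi_0$ is false.

The idea is as follows. We first evaluate $\Phi$ by announcements that all have the same form, but that refer to six sets of worlds which change from step to step. We then store these sets in the initial state, as paths that become shorter with every announcement. Paths serve as addresses in earlier reductions too \cite{as,prs16}, and wearing down a path by repeating an announcement is familiar from epistemic puzzles \cite{dhk}.

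\medskip\noindent\emph{Graphs as models.}
We regard a bipartite graph, with left and right vertices, as an S5 frame whose worlds are the \emph{edges}. Two edges are $\aL$-related if they have the same left endpoint, and $\aR$-related if they have the same right endpoint. Write $\Diamond\chi$ for $\hat B_\aL\chi\vee\hat B_\aR\chi$.

A semi-private announcement of $(\pi_0,\pi_1)$ to $\aL$ replaces every left vertex $v$ by two vertices $(v,0)$ and $(v,1)$, where $(v,\eps)$ inherits the edges of $v$ that satisfy $\pi_\eps$. The right vertices remain. An announcement to $\aR$ acts symmetrically. Thus, after a number of announcements, an original vertex $v$ has one \emph{copy} $(v,\sigma)$ for each bit string $\sigma$ whose length is the number of announcements made to the agent on its side. Some of these copies may be isolated. Every edge is a copy of an original edge.

\medskip\noindent\emph{Scripts.}
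Call a set of edges of a bipartite graph $G$ \emph{induced} if it consists of all edges with both endpoints in some set of vertices. A \emph{script} for $G$ has steps $t=0,\dots,T-1$, where $T$ is even, and specifies induced sets $Z_{t,1},\dots,Z_{t,6}$ for each step. Step $t$ is executed by announcing $(\tau_0,\tau_1)$ to $\aL$ if $t$ is even and to $\aR$ if $t$ is odd. Here
\[
\tau_\eps=\neg z_{1+\eps}\wedge\neg(z_3\wedge\Diamond z_4\wedge\Diamond z_5\wedge\Diamond z_6),
\]
and during step $t$ the letter $z_i$ is true exactly at the copies of edges in $Z_{t,i}$. When we describe a step we omit the index $t$, and sets that we do not mention are empty.

For edges $w,w_1,w_2,w_3$, let $\s{del}(w;w_1,w_2,w_3)$ be the step with $Z_3=\{w\}$ and $Z_{3+i}=\{w_i\}$ for $i=1,2,3$. Shorter lists are filled up by repetition. This step deletes every copy of $w$ that touches a copy of each $w_i$. It then duplicates the vertices on one side, together with all their remaining edges.

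\medskip\noindent\emph{A script for $\Phi$.}
Let $G$ be the following tree. It has a path $v_0,v_1,\dots,v_{m+1}$, with $v_0$ on the left, in which the edge $r_i$ joins $v_{i-1}$ and $v_i$. For $1\le j\le i\le m$ and $\eps\in\{0,1\}$, an edge $\ell_{i,j,\eps}$ joins $v_i$ to a leaf of its own. The script has four phases. The duplications caused by $\s{del}$ preserve all the properties stated below.

\begin{enumerate}
\item For $j=1,\dots,m$ there are two steps. The first is an announcement to $\aL$ with
\[
Z_{1+\eps}=\{\ell_{i,j,1-\eps}: j\le i\le m,\ i\text{ even}\}\qquad(\eps=0,1).
\]
The second is the corresponding announcement to $\aR$, with $i$ odd. These sets are induced.

From now on, the \emph{assignment} of a vertex $(v,\sigma)$ is the assignment to $x_1,\dots,x_m$ given by the first $m$ bits of $\sigma$. Every assignment occurs among the copies of each $v_i$. A copy of $v_i$ meets a copy of $\ell_{i,j,\eps}$ if and only if it assigns $\eps$ to $x_j$; no later step deletes such an edge. At this point every copy of $v_{i-1}$ is joined to every copy of $v_i$.

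\item Execute $\s{del}(r_i;\ell_{i-1,j,\eps},\ell_{i,j,1-\eps})$ for all $1\le j<i\le m$ and $\eps\in\{0,1\}$. Afterwards, for $i\le m$, a copy of $v_{i-1}$ is joined to a copy of $v_i$ if and only if their assignments agree on $x_1,\dots,x_{i-1}$.

\item For each clause of $\psi$, execute $\s{del}(r_{m+1};w_1,w_2,w_3)$, where a literal $x_j$ contributes the edge $\ell_{m,j,0}$ and a literal $\neg x_j$ contributes $\ell_{m,j,1}$. Afterwards a copy of $v_m$ meets a copy of $r_{m+1}$ if and only if its assignment satisfies $\psi_m$.

\item Execute $\s{del}(r_i;r_{i+1})$ for $i=m,m-1,\dots,1$. Suppose that, before the step for $i$, a copy of $v_i$ meets a copy of $r_{i+1}$ exactly when it satisfies $\psi_i$. After the step, a copy of $v_{i-1}$ meets a copy of $r_i$ exactly when some assignment that agrees with it on $x_1,\dots,x_{i-1}$ falsifies $\psi_i$, that is, when it satisfies $\psi_{i-1}$.
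\end{enumerate}
If necessary, we add a step with six empty sets to make $T$ even. By induction over the last phase, at the end of the script we have, for every copy of $v_0$,
\begin{equation}\label{eq:script}
\text{the copy meets no copy of $r_1$}\iff\text{$\Phi$ is true.}
\end{equation}

\medskip\noindent\emph{Tags and fuses.}
We now remove the letters $z_i$. Let $y$ be false at all edges of $G$. A \emph{tag} is an edge from a vertex of $G$ to a new leaf, at which $y$ is true. A \emph{fuse of length $k\ge1$} is a path of $2k$ edges that starts at a vertex of $G$ and otherwise uses new vertices. It is divided into $k$ consecutive \emph{pairs} of edges. In each pair, $y$ is true at the edge nearer to $G$ and false at the other.

Call a model \emph{regular} if it can be obtained as follows, disregarding isolated vertices. Attach one tag and any number of fuses to each vertex of $G$. Take a non-empty set of copies of every vertex. For each tag or fuse edge, join all copies of one endpoint to all copies of the other. Finally, include an arbitrary set of copies of the edges of $G$; we call these the \emph{base worlds}. Copies inherit the value of $y$.

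Call a non-isolated vertex \emph{positive} if $y$ holds at all its edges, and \emph{negative} if $y$ holds at none. In a regular model, the negative vertices are exactly the copies of the far ends of fuses. Copies of the leaves of tags are positive, and copies of inner vertices of fuses are not. Define
\[
\s{base}=\neg y\wedge\hat B_\aL B_\aR y\wedge\hat B_\aR B_\aL y,
\qquad
\s{end}=\hat B_\aL B_\aR\neg y\vee\hat B_\aR B_\aL\neg y.
\]

The formula $\s{base}$ says that $y$ is false and that both endpoints have a positive neighbor. Because of the tags, it holds at all base worlds. Any other edge at which $y$ is false is a copy of the second edge of a pair. Its endpoint farther from $G$ has only copies of inner fuse vertices as neighbors. So $\s{base}$ defines exactly the base worlds.

The formula $\s{end}$ says that some endpoint has a negative neighbor. It therefore defines the copies of the edges in the last pairs of the fuses. Deleting these worlds leaves a regular model, in which every fuse is shorter by one and the fuses of length one have disappeared. Put
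\[
\s{end}_1=\s{end},\qquad
\s{end}_{i+1}=\neg\s{end}\wedge(\s{end}_i)^{\neg\s{end}},\qquad
\zeta_i=\hat B_\aL\s{end}_i\wedge\hat B_\aR\s{end}_i .
\]
By induction, $\s{end}_i$ defines the copies of the edges in the $i$-th pair from the far end of a fuse. Only the first edge of a fuse touches $G$. Hence $\zeta_i$ holds at a copy of an edge $w$ of $G$ if and only if each endpoint of $w$ carries a fuse of length exactly $i$.

\medskip\noindent\emph{The reduction.}
Let $\tau^*_\eps$ be obtained by first relativizing $\tau_\eps$ to $\s{base}$ and then substituting $\zeta_i$ for $z_i$. Let $\alpha_\aL$ and $\alpha_\aR$ be the announcements of $(\pi_0,\pi_1)$ to $\aL$ and to $\aR$, where
\[
\pi_\eps=\neg(\s{end}_1\vee\dots\vee\s{end}_6)\wedge(\s{base}\to\tau^*_\eps).
\]
These actions do not depend on $\Phi$. The state $s_0$ consists of $G$, a tag at each vertex of $G$, and, for all $t<T$ and $1\le i\le6$, a fuse of length $6t+i$ at every endpoint of an edge in $Z_{t,i}$. The tag at $v_0$ is designated. We apply $\alpha_\aL$ and $\alpha_\aR$ in turn, $T$ actions in all. This instance is plain and can be computed in polynomial time.

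We claim that after $t$ actions the model is regular, every fuse has lost its last $6t$ pairs (or all its pairs, if it had fewer), and the base worlds form the graph produced by the first $t$ steps of the script. This is clear for $t=0$. Suppose that it holds for some $t<T$. A surviving fuse that was attached for $Z_{t',i'}$ now has length $6(t'-t)+i'$. This equals a given $i\in\{1,\dots,6\}$ only for $(t',i')=(t,i)$. Since $Z_{t,i}$ is induced, $\zeta_i$ holds at a base world exactly when that world is a copy of an edge in $Z_{t,i}$. So at base worlds $\pi_\eps$ has the value that $\tau_\eps$ has in step $t$ of the script. At all other worlds $\pi_0$ and $\pi_1$ agree: they are false on the last six pairs of each fuse and true elsewhere. This proves the claim for $t+1$.

Tags always satisfy both preconditions, so the sequence is applicable. After $T$ actions no fuse is left. The $\aL$-class of the designated world then consists of the edges at one copy of $v_0$. These are copies of the tag, where $y$ is true, and any remaining copies of $r_1$, where $y$ is false. By \eqref{eq:script}, $B_\aL y$ holds if and only if $\Phi$ is true.
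\end{proof}

Unless $\mathrm{P}=\PSPACE$, the values $a=2$, $e=2$, $f=2$ and $o=1$ in Theorem~\ref{thm:fixed} are the least possible for plain instances. With one agent the problem is in P \cite[Proposition~1]{hp}. With one event per action the model never grows. A formula without modal operators can be evaluated in the initial state.

\subsection{Parameterized Complexity Results}

\subsubsection{The Classification}

For $\kappa\subseteq\{a,c,e,f,o,p,u\}$, the parameter of $\kappa$-\DBU{} is the sum of the quantities in $\kappa$. If $\kappa\subseteq\kappa'$, then the identity is an fpt-reduction from $\kappa'$-\DBU{} to $\kappa$-\DBU. So upper bounds pass to larger parameter sets and lower bounds pass to smaller ones. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\kappa\subseteq\{a,c,e,f,o,p,u\}$, the complexity of $\kappa$-\DBU{} is as given in Table~\ref{tab:main}. All the hardness results hold for plain instances. They also hold for plain instances with two agents, except when $\kappa$ is $\{c,f,p,u\}$, $\{c,o,p,u\}$ or $\{c,f,o,p,u\}$. In these three cases the problem is in \FPT{} for every fixed number of agents.
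\end{theorem}

The proof is assembled in Section~\ref{sec:overview} from the results that follow.

\subsubsection{Membership Results}

A world of the final model is a tuple of $u+1$ objects from the input, which suggests a translation into first-order logic. The difficulty is that the existence of such a tuple depends on preconditions, whose truth depends on the existence of other tuples, and so on. Writing all this out can take about $n^u$ symbols. We avoid that by storing the preconditions in the structure.

\begin{proposition}\label{prop:upper}
An instance of \DBU{} can be translated in polynomial time into an equivalent instance $(\str,\theta)$ of \MC{} in each of the following two ways.
\begin{enumerate}
\item[(i)] The vocabulary is fixed, $\theta$ has $2(u+2)$ variables, and $|\theta|$ is bounded by a computable function of $c$, $f$ and $u$.
\item[(ii)] The quantifier rank of $\theta$ is bounded by a computable function of $c$, $o$ and $u$.
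\end{enumerate}
Hence $\{u\}$-\DBU{} is in \FOv, $\{c,f,u\}$-\DBU{} is in \AW, and $\{c,o,u\}$-\DBU{} is in \FOr.
\end{proposition}

\begin{proof}
We describe a large circuit that solves the instance, and we define its wires by a short formula. The circuit is then evaluated by a formula that reuses its variables, as in \cite{py}.

Let $X_0$ be the set of worlds of $s_0$ and let $X_j$ be the set of events of $\alpha_j$. We take these sets to be disjoint. Let $M_j$ be the model after $j$ updates. A tuple $\bar x\in X_0\times\dots\times X_u$ is \emph{$j$-alive} if $(x_0,\dots,x_j)$ is a world of $M_j$. The formulas of \emph{level} $j<u$ are the subformulas of the preconditions of $\alpha_{j+1}$. Those of level $u$ are the subformulas of $\varphi$.

\medskip\noindent\emph{The circuit.}
A gate is a pair $(\nu,\bar x)$ of a \emph{node} $\nu$ and a tuple. All gates are NAND gates: a gate is true if and only if it has a false input. In particular, a gate without inputs is false. There are four kinds of node, and the inputs of $(\nu,\bar x)$ are as follows.
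\begin{itemize}
\item For $\nu=\s N(\mu_1,\dots,\mu_r)$, where $0\le r\le2$, they are $(\mu_1,\bar x),\dots,(\mu_r,\bar x)$.
\item For $\nu=\s S_{i,j}(\mu)$, they are the gates $(\mu,\bar x')$ with $x_t\to_ix'_t$ for all $t\le j$ and $x_t=x'_t$ for all $t>j$.
\item For $\nu=[q]_j$, where $q$ is a proposition of level $j$, start with the value of $q$ at $x_0$ and apply the postconditions of $x_1,\dots,x_j$ in order. If the result is true, the only input is the false gate $(\s N(),\bar x)$. Otherwise there is no input.
\item For $\nu=\s{dead}_j$, where $0\le j\le u$, they are the gates $([\pre(x_t)]_{t-1},\bar x)$ for $1\le t\le j$.
\end{itemize}
The nodes for compound formulas of level $j$ are defined by
\begin{align*}
[\neg\chi]_j&=\s N([\chi]_j), &
[\chi\wedge\xi]_j&=\s N(\s N([\chi]_j,[\xi]_j)),\\
[B_i\chi]_j&=\s N(\s S_{i,j}([\chi]^+_j)), &
[\chi]^+_j&=\s N(\s N(\s{dead}_j),\s N([\chi]_j)).
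\end{align*}
We use only $\s N()$, the nodes $\s{dead}_j$, and the nodes $[\chi]_j$ and $[\chi]^+_j$ for $\chi$ of level $j$, together with their subterms. Their number is polynomial. Note that $[\chi]^+_j$ computes the disjunction of $\s{dead}_j$ and $[\chi]_j$.

The \emph{depth} of a gate is the length of a longest chain of inputs below it. Each operator of a formula adds at most four to the depth. By induction on $j$, gates with node $\s{dead}_j$ have depth at most $j(4c+1)$, and gates with node $[\chi]_j$ have depth at most $4|\chi|+j(4c+1)$, where $|\chi|$ is the size of $\chi$. In particular the circuit is acyclic. We claim:
\begin{enumerate}
\item[(a)] $(\s{dead}_j,\bar x)$ is true if and only if $\bar x$ is not $j$-alive;
\item[(b)] if $\bar x$ is $j$-alive, then $([\chi]_j,\bar x)$ is true if and only if $M_j,(x_0,\dots,x_j)\models\chi$.
\end{enumerate}
We use induction on $j$. If $\bar x$ is $j$-alive, then all inputs of $(\s{dead}_j,\bar x)$ are true, by (b) for the lower levels. Otherwise, take the least $t$ such that $\bar x$ is not $t$-alive. Then $1\le t\le j$, and the input for $t$ is false, by (b) for level $t-1$. This gives (a). Statement (b) follows by induction on $\chi$. In the modal case, $([B_i\chi]_j,\bar x)$ is true exactly when every tuple $\bar x'$ reached by $\s S_{i,j}$ is either not $j$-alive or makes $[\chi]_j$ true. The $j$-alive tuples among these give exactly the $i$-successors of $(x_0,\dots,x_j)$ in $M_j$.

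It follows that the instance is positive if and only if $([\varphi]^+_u,\bar x)$ is true for all tuples $\bar x$ of designated elements. These gates have depth less than $D=4f+u(4c+1)+3$.

\medskip\noindent\emph{The structure.}
The universe of $\str$ consists of the nodes and the elements of $X_0,\dots,X_u$. It has the following relations, all computable in polynomial time.
\begin{center}
\begin{tabular}{@{}lp{0.76\linewidth}@{}}
$\s{In}(\nu,\mu)$ & $\nu$ is an $\s N$-node and $\mu$ is one of its arguments\\
$\s{Arg}(\nu,\mu)$ & $\nu=\s S_{i,j}(\mu)$ for some $i,j$\\
$\s{Move}(\nu,x,x')$ & $\nu$ is an $\s S_{i,j}$-node, $x,x'\in X_t$, and either $t\le j$ and $x\to_ix'$, or $t>j$ and $x=x'$\\
$\s{Pre}(\nu,x,\mu)$ & $\nu=\s{dead}_j$, $x\in X_t$ with $1\le t\le j$, and $\mu=[\pre(x)]_{t-1}$\\
$\s{On}(\nu,x)$ & $\nu=[q]_j$, and either $x\in X_0$ satisfies $q$, or $x\in X_t$ with $1\le t\le j$ and $\post(x)\models q$\\
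$\s{Off}(\nu,x)$ & $\nu=[q]_j$, $x\in X_t$ with $1\le t\le j$, and $\post(x)\models\neg q$
\end{tabular}
\end{center}
There are also unary relations $\s{Zero}=\{\s N()\}$, $\s{Goal}=\{[\varphi]^+_u\}$ and $\s{Des}$, the set of designated worlds and events. For $\gamma=(\nu,\bar x)$ and $\gamma'=(\mu,\bar x')$, let $\s{wire}(\gamma,\gamma')$ be
\begin{multline*}
\Bigl(\s{Arg}(\nu,\mu)\wedge\bigwedge_t\s{Move}(\nu,x_t,x'_t)\Bigr)\ \vee\
\Bigl(\bar x=\bar x'\wedge\Bigl[\s{In}(\nu,\mu)\vee\bigvee_t\s{Pre}(\nu,x_t,\mu)\\
{}\vee\Bigl(\s{Zero}(\mu)\wedge\bigvee_t\bigl(\s{On}(\nu,x_t)\wedge\bigwedge_{t'>t}\neg\s{Off}(\nu,x_{t'})\bigr)\Bigr)\Bigr]\Bigr),
\end{multline*}
where $t$ and $t'$ range over $0,\dots,u$. If $\gamma$ is a gate, this formula holds exactly when $\gamma'$ is one of its inputs. Define
\begin{equation}\label{eq:val}
\s{val}_0(\gamma)=\bot,\qquad
\s{val}_{d+1}(\gamma)=\exists\gamma'\,\bigl(\s{wire}(\gamma,\gamma')\wedge\neg\s{val}_d(\gamma')\bigr),
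\end{equation}
using two blocks of $u+2$ variables in turn. Then $\s{val}_d$ gives the value of every gate of depth less than $d$. It has length $O((d+1)(u+1)^2)$, because there is only one recursive occurrence in \eqref{eq:val}. For (i), take
\[
\theta=\forall\nu\,\forall\bar x\,\Bigl(\s{Goal}(\nu)\wedge\bigwedge_t\s{Des}(x_t)\to\s{val}_D(\nu,\bar x)\Bigr).
\]

\medskip\noindent\emph{Bounding the rank.}
For (ii), add a unary relation $\s{Is}_\mu=\{\mu\}$ for each node $\mu$. For each agent $i$, add the union $\s{Acc}_i$ of the relations $\to_i$ on $X_0,\dots,X_u$. By (a), the $u$-alive tuples are defined by
\[
\s{alive}(\bar x)=\exists\nu\,\bigl(\s{Is}_{\s{dead}_u}(\nu)\wedge\neg\s{val}_{u(4c+1)+1}(\nu,\bar x)\bigr).
\]
Translate the subformulas of $\varphi$ by keeping the Boolean connectives and setting
\begin{align*}
q^*(\bar x)&=\exists\nu\,\bigl(\s{Is}_{[q]_u}(\nu)\wedge\s{val}_2(\nu,\bar x)\bigr),\\
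(B_i\chi)^*(\bar x)&=\forall\bar x'\,\Bigl(\bigwedge_t\s{Acc}_i(x_t,x'_t)\wedge\s{alive}(\bar x')\to\chi^*(\bar x')\Bigr).
\end{align*}
On $u$-alive tuples, $\chi^*$ expresses the truth of $\chi$ in $M_u$. So we can take
\[
\theta=\forall\bar x\,\Bigl(\bigwedge_t\s{Des}_t(x_t)\wedge\s{alive}(\bar x)\to\varphi^*(\bar x)\Bigr),
\]
where $\s{Des}_t$ is a new unary relation for the designated elements of $X_t$. This sentence has polynomial length, and its rank is at most $(o+1)(u+1)+O((c+1)(u+1)^2)$.

One detail of (i) remains: with a fixed vocabulary, we must still make $x_t$ range over $X_t$ in the outermost quantifiers. Add the relations $\s{First}=X_0$ and $\s{Next}=\bigcup_{t<u}X_t\times X_{t+1}$, and include $\s{First}(x_0)\wedge\bigwedge_{t<u}\s{Next}(x_t,x_{t+1})$ in the antecedent of the sentence for (i). This does not affect the stated bounds.
\end{proof}

\subsubsection{Intractability Results}

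All remaining lower bounds go through one construction. It shows that two agents can explore a synchronized product of directed graphs, with one action for each graph.

\begin{definition}[Network]
A \emph{network} has a finite set $\Lambda$ of \emph{modes} and a list of finite directed multigraphs. Each graph has a start vertex, and each arc is labeled by a subset of $\Lambda$. A \emph{configuration} $\bar v$ picks one vertex from each graph. There is a \emph{move in mode $\lambda$} from $\bar v$ to $\bar v'$ if, for every $j$, the $j$-th graph has an arc from $v_j$ to $v'_j$ whose label contains $\lambda$.

\emph{Network formulas} are built from $\top$ by $\neg$, $\wedge$ and operators $\langle Q\rangle$ for $Q\subseteq\Lambda$. The formula $\langle Q\rangle\chi$ holds at a configuration if some move in a mode from $Q$ leads to a configuration where $\chi$ holds. We write $\langle\lambda\rangle$ for $\langle\{\lambda\}\rangle$ and $[\lambda]$ for $\neg\langle\lambda\rangle\neg$. Each operator counts as one symbol.
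\end{definition}

\begin{lemma}\label{lem:network}
Let a network with $k$ graphs and a network formula $\chi$ of modal depth $d$ be given. Suppose that $b$ distinct sets occur as labels or in $\chi$. In polynomial time one can compute a plain instance of \DBU{} that is positive if and only if $\chi$ holds at the start configuration. Its preconditions are single propositions, and
\[
a=2,\quad c=1,\quad u=k,\quad p\le b+1,\quad f=O(|\chi|),\quad o\le2d.
\]
\end{lemma}

\begin{proof}
Add a new mode $\rho$, and add at every vertex an \emph{idle loop} with label $\{\rho\}$. The worlds of $s_0$ are the modes, including $\rho$, which is designated. The relations of both agents $\aL$ and $\aR$ are total. For each set $Q$ that occurs, there is a proposition $q_Q$ that is true exactly at the members of $Q$. We write $q_\rho$ for $q_{\{\rho\}}$.

The events of $\alpha_j$ are the arcs of the $j$-th graph. An arc with label $Q$ has precondition $q_Q$. Two arcs are $\aL$-related if they have the same tail, and $\aR$-related if they have the same head. The idle loop at the start vertex is designated.

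A world of the final model consists of a mode and one arc from each graph, all of whose labels contain that mode. It thus describes a move. Two such worlds are $\aL$-related if and only if the moves start in the same configuration, and $\aR$-related if and only if they end in the same configuration. For each configuration $\bar v$ there is exactly one world with mode $\rho$ that starts there, and it also ends there. Call it $\iota(\bar v)$. The designated world is $\iota$ of the start configuration, so the sequence is applicable.

Translate network formulas by keeping $\top$ and the Boolean connectives and putting
\[
(\langle Q\rangle\xi)^\circ=\hat B_\aL\bigl(q_Q\wedge\hat B_\aR(q_\rho\wedge\xi^\circ)\bigr).
\]
From $\iota(\bar v)$, the first operator selects a move from $\bar v$ to some $\bar v'$ in a mode from $Q$, and the second selects $\iota(\bar v')$. By induction, $\xi^\circ$ holds at $\iota(\bar v)$ if and only if $\xi$ holds at $\bar v$. Take $\varphi=\chi^\circ$.
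\end{proof}

For an instance $(\str,\theta)$ of \MC, a \emph{fact} is a pair $(\eta,\beta)$, where $\eta$ is an atomic subformula of $\theta$ and $\beta$ is an assignment to the variables of $\eta$ that satisfies it in $\str$. Since relations are listed explicitly, all facts can be listed in polynomial time.

\begin{proposition}\label{prop:agents}
On plain instances with two agents, $\{a,c,f,o,u\}$-\DBU{} is \AW-hard, $\{a,c,o,u\}$-\DBU{} is \FOr-hard, and $\{u\}$-\DBU{} is \FOv-hard.
\end{proposition}

\begin{proof}
Let $\theta$ have variables $x_1,\dots,x_k$, and let $A$ be the universe of $\str$. We build a network whose configurations are the assignments in $A^k$. The modes are the numbers $1,\dots,k$ and the facts. The $j$-th graph has vertex set $A$ and an arbitrary start vertex. It has an arc with label $\{j\}$ from each vertex to each vertex, itself included. It also has a further loop at each $d\in A$. The label of that loop contains the numbers other than $j$, and the facts $(\eta,\beta)$ such that $x_j$ does not occur in $\eta$ or $\beta(x_j)=d$.

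A move in mode $j$ gives $x_j$ an arbitrary value and preserves the other values. A move in mode $(\eta,\beta)$ is possible exactly when the current assignment extends $\beta$. In $\theta$, replace each $\exists x_j$ by $\langle j\rangle$ and each atom $\eta$ by $\langle F_\eta\rangle\top$, where $F_\eta$ is the set of facts with first component $\eta$. The resulting formula holds at the start configuration if and only if $\str\models\theta$.

Lemma~\ref{lem:network} gives an equivalent instance with $a=2$, $c=1$, $u=k$, $f=O(|\theta|)$ and $o\le2r+2$, where $r$ is the quantifier rank of $\theta$. This proves the first and third claims. For the second, first rename the variables so that $k\le r$.
\end{proof}

\begin{proposition}\label{prop:props}
On plain instances with one proposition, $\{c,f,o,p,u\}$-\DBU{} is \AW-hard and $\{c,o,p,u\}$-\DBU{} is \FOr-hard.
\end{proposition}

\begin{proof}
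We let agents stand in for propositions, as is done in the proof of \cite[Theorem~1]{prs16}. Start with an instance produced in Proposition~\ref{prop:agents}. Add a world $\star$ to $s_0$, which $\aL$ and $\aR$ relate only to itself. The only proposition of the new instance is $y$, and it is true only at $\star$. For each old proposition $q$, add an agent $i_q$. In $s_0$, one class of $i_q$ consists of $\star$ and the worlds where $q$ was true, and the other classes are singletons. In every action, the relation of $i_q$ is the identity. Replace $q$ by $\hat B_{i_q}y$ in all preconditions and in the formula.

By induction on $j$, the worlds after $j$ updates are the old ones together with all tuples $(\star,x_1,\dots,x_j)$ of $\star$ and events. Indeed, if this holds for $j$, then $\hat B_{i_q}y$ is true at $(w,x_1,\dots,x_j)$ exactly when $w=\star$ or $q$ was true at $w$. Every old precondition was a single proposition. So the next action treats the old worlds as before, and all its events are possible at the copies of $\star$.

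The agents $\aL$ and $\aR$ never relate an old world to a copy of $\star$. Hence the answer is unchanged. Now $p=1$ and $c=4$, the value of $u$ is the same, $f$ has grown by a factor of at most four, and $o$ has grown by at most one.
\end{proof}

When $a$, $c$ and $p$ are all small, there are too few preconditions to give each element of a structure its own. We then identify a number with the set of positions of the ones in its binary expansion, and compare such sets recursively (cf.\ \cite{frick,gjl,goller}).

\begin{lemma}\label{lem:few}
Let $\str$ have $n$ elements, and let $\theta$ have $k$ variables and $b$ distinct atomic subformulas. Let $h$ be least such that $\tow(h)\ge n$. In polynomial time one can compute a plain instance of \DBU{} that is positive if and only if $\str\models\theta$, with
\[
a=2,\quad c=1,\quad u=k+1,\quad p=O(k+b),\quad o\le f=O(2^h|\theta|).
\]
\end{lemma}

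\begin{proof}
Let the universe be $A=\{0,\dots,n-1\}$ and the variables $x_1,\dots,x_k$. Write $d'\prec d$ if $2^{d'}$ occurs in the binary expansion of $d$. This implies $d'<d$. If moreover $d<\tow(t+1)$, then $d'<\tow(t)$.

We define a network with graphs $G_0,\dots,G_k$. For $j\ge1$, the graph $G_j$ has vertex set $A$ and start vertex $0$. For all $d,d'\in A$ it has an arc from $d$ to $d'$ with label $\{\s{any}_j\}$, and another with label $\{\s{bit}_j\}$ if $d'\prec d$. The vertices of $G_0$ are a start vertex $*$, the facts, and the elements of $A$. It has arcs
\begin{itemize}
\item from $*$ to each fact $(\eta,\beta)$, with label $\{\eta\}$;
\item from $(\eta,\beta)$ to $\beta(x_j)$, with label $\{\s{get}_j\}$, for each variable $x_j$ of $\eta$;
\item from $d$ to $d'$, with label $\{\s{bit}_0\}$, whenever $d'\prec d$.
\end{itemize}
The modes $\s{any}_j$ and $\s{bit}_j$ \emph{belong} to $G_j$ for $j\ge1$. The atoms $\eta$ and the modes $\s{get}_j$ and $\s{bit}_0$ belong to $G_0$. Finally, each vertex of each graph has a loop whose label is the set of modes that belong to the other graphs. A move therefore follows an arc in the graph to which its mode belongs, and leaves the other components unchanged.

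For $1\le j\le k$, define
\[
\s{eq}^j_0=\top,\qquad
\s{eq}^j_{t+1}=[\s{bit}_0]\langle\s{bit}_j\rangle\s{eq}^j_t\wedge[\s{bit}_j]\langle\s{bit}_0\rangle\s{eq}^j_t .
\]
Suppose that components $0$ and $j$ of a configuration are numbers $d,d'<\tow(t)$. Then $\s{eq}^j_t$ holds if and only if $d=d'$. For $t=0$ both numbers are $0$. For $t+1$, the induction hypothesis shows that the two conjuncts express the two inclusions between the sets of bit positions of $d$ and $d'$. The size of $\s{eq}^j_t$ is $O(2^t)$.

In $\theta$, replace each $\exists x_j$ by $\langle\s{any}_j\rangle$ and each atom $\eta$ by
\[
\langle\eta\rangle\bigwedge_{x_j\text{ occurs in }\eta}\langle\s{get}_j\rangle\s{eq}^j_h .
\]
At a configuration $(*,d_1,\dots,d_k)$, the displayed formula says that some fact $(\eta,\beta)$ has $\beta(x_j)=d_j$ for all variables $x_j$ of $\eta$. In other words, $\eta$ is true under $d_1,\dots,d_k$. By induction, the translation of $\theta$ holds at the start configuration if and only if $\str\models\theta$. Its size is $O(2^h|\theta|)$. This is polynomial, because $2^{h-1}\le\tow(h-1)<n$ if $h\ge1$. Only $O(k+b)$ sets of modes occur. Now apply Lemma~\ref{lem:network}.
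\end{proof}

\begin{proposition}\label{prop:var}
On plain instances with two agents, $\{a,c,p,u\}$-\DBU{} and $\{a,f,o,p,u\}$-\DBU{} are \FOv-hard.
\end{proposition}

\begin{proof}
Take an instance of \MC{} with $k$ variables. Applying the reduction of Proposition~\ref{prop:agents} and then Proposition~\ref{prop:upper}(i), we obtain an equivalent instance with $O(k)$ variables over a fixed vocabulary of arity at most three. Its sentence has $O(k^3)$ distinct atoms. Lemma~\ref{lem:few} turns it into an instance of \DBU{} in which $a$, $c$, $p$ and $u$ are bounded in terms of $k$. This proves the first claim.

For the second claim we move the formula $\varphi$ of this instance into a precondition, a device also used in \cite{prs16}. Let $C$ be the $\aL$-class of the designated world in the final model. By the proof of Lemma~\ref{lem:network}, the designated world is the only world in $C$ that satisfies $q_\rho$. There is another world in $C$, since a move in mode $\s{any}_1$ is possible. Append the public announcement with precondition
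\[
q_\rho\vee\hat B_\aL(q_\rho\wedge\neg\varphi).
\]
It is applicable. If $\varphi$ holds at the designated world, then the announcement removes the rest of $C$. Otherwise it keeps all of $C$. So the answer is preserved if we take $B_\aL q_\rho$ as the new formula. This gives $f=2$ and $o=1$, and increases $u$ by one.
\end{proof}

\subsubsection{Tractability Results and Their Limits}

The next proposition is due to van de Pol, van Rooij and Szymanik \cite{prs16} for $\{e,u\}$, and to Bolander and Lequen \cite{bl} for the other sets. We include a short proof to keep the classification self-contained.

\begin{proposition}\label{prop:fpt}
$\{e,u\}$-\DBU{} has an elementary fpt-algorithm. The problems $\{a,c,o,p,u\}$-\DBU{} and $\{a,c,f,p,u\}$-\DBU{} are in \FPT.
\end{proposition}

\begin{proof}
Each update multiplies the number of worlds by at most $e$. So the final model can be built and checked in time $e^{O(u)}n^{O(1)}$.

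Since $o\le f$, it remains to consider $\{a,c,o,p,u\}$. Label a world by its valuation, and an event by its precondition and the set of literals that its postcondition entails. The \emph{$0$-type} of a world or event is its label. Its \emph{$(d+1)$-type} consists of its label and, for each agent, the set of $d$-types of its successors. The number and size of the $d$-types are bounded by a computable function of $a$, $c$, $p$ and $d$. The $d$-type of a world determines its lower types and the truth of all formulas of modal depth at most $d$.

From the $(d+c)$-type of $w$ and the $d$-type of $x$, one can compute whether $(w,x)$ exists and, if so, its $d$-type. This follows by induction on $d$: preconditions have depth at most $c$, the new valuation depends only on the labels, and the $i$-successors of $(w,x)$ are the existing pairs of an $i$-successor of $w$ and an $i$-successor of $x$.

Now compute, one depth at a time, the $(o+uc)$-types of all worlds and events in the input. The types of the designated ones yield the set of $o$-types of the designated worlds in the final model. Evaluate $\varphi$ on each of these, viewed as a tree. All of this takes fpt time.
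\end{proof}

The number of types in this proof is a tower of exponentials whose height grows with the parameter. The next theorem shows that no elementary bound is to be expected.

\begin{theorem}\label{thm:elementary}
Assume that $\FPT\neq\AW$. Then $\kappa$-\DBU{} has an elementary fpt-algorithm if and only if $\{e,u\}\subseteq\kappa$. The same holds for plain instances with two agents.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:fpt}. If $u\notin\kappa$, then Theorem~\ref{thm:fixed} gives \pPSPACE-hardness, so there is no fpt-algorithm at all. If $e\notin\kappa$, then $\kappa\subseteq\{a,c,f,o,p,u\}$. Suppose, therefore, that plain instances with two agents can be decided in time $\exp_r(K)$ times a polynomial, where $r$ is fixed and $K=a+c+f+o+p+u$.

Given $(\str,\theta)$, apply Lemma~\ref{lem:few}, with $n$ and $h$ as in that lemma. For some constant $C$, the resulting instance has
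\[
K\le C\,|\theta|\,2^h\le\max\{(C|\theta|)^2,\,4^h\}.
\]
For all sufficiently large $h$ we have $4^h\le\tow(h-1-r)$, and hence $\exp_r(4^h)\le\tow(h-1)<n$. Consequently
\[
\exp_r(K)\le\exp_r\bigl((C|\theta|)^2\bigr)+n+O(1).
\]
So \MC{} parameterized by $|\theta|$ is in \FPT, which contradicts the assumption.
\end{proof}

\subsubsection{Overview of the Results}\label{sec:overview}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We go through the rows of Table~\ref{tab:main}.

In row 1, membership holds because \DBU{} is in \PSPACE. Hardness follows from Theorem~\ref{thm:fixed}, where all parameters other than $u$ are constant. In the other rows $u\in\kappa$. Rows 2 and 3 are Proposition~\ref{prop:fpt}.

In row 4, membership follows from Proposition~\ref{prop:upper}. As the earlier rows do not apply, $\kappa$ omits $e$ and at least one of $a$ and $p$. So it is contained in $\{a,c,f,o,u\}$ or in $\{c,f,o,p,u\}$, and Proposition~\ref{prop:agents} or~\ref{prop:props} gives hardness.

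In row 5, membership again follows from Proposition~\ref{prop:upper}. Here $\kappa$ also omits $f$, so it is contained in $\{a,c,o,u\}$ or in $\{c,o,p,u\}$. The same two propositions give hardness.

In row 6, membership holds because $u\in\kappa$. The set $\kappa$ omits $e$, and it omits either $c$ or both $f$ and $o$. So it is contained in $\{a,f,o,p,u\}$ or in $\{a,c,p,u\}$, and Proposition~\ref{prop:var} applies.

Only Proposition~\ref{prop:props} uses more than two agents. It is needed only for the sets in rows 4 and 5 that contain $p$, which are the three exceptions in the theorem. Adding $a$ to any of them gives a set in row 3.
\end{proof}

Just as \PSPACE{} is alternating polynomial time, the class in row 6 has a description by alternating machines. The argument is a standard one.

\begin{proposition}\label{prop:machine}
A problem is in \FOv{} if and only if it fpt-reduces to a problem that an alternating Turing machine decides simultaneously in time $g(k)n^{O(1)}$ and work space $g(k)\log n$, for a computable function $g$.
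\end{proposition}

\begin{proof}
The evaluation game for a sentence $\theta$ with $k$ variables lasts at most $|\theta|$ rounds. It stores a subformula, a polarity and $k$ elements. This gives one direction.

Conversely, take such a machine with a read-only input and one work tape. By inserting dummy steps, we may assume that existential and universal configurations alternate, starting with an existential one, and that a player who cannot move loses. Divide the work tape into $g(k)+2$ blocks of $\lceil\log n\rceil$ cells. The contents of a block, including a possible mark for the head, take polynomially many values. So does the pair formed by the state and the position of the input head. Let these values be the elements of a structure, so that configurations are tuples of length $g(k)+3$.

A step involves only that pair and two adjacent blocks. It is therefore described by a six-ary relation that can be computed in polynomial time from the input. The successor relation on configurations is a disjunction, over the adjacent blocks, of this relation together with equalities for the other blocks. The player to move wins if and only if the player to move loses at some successor. So we can use \eqref{eq:val}, with the successor relation for $\s{wire}$ and with a depth that exceeds the time bound. After naming the entries of the initial configuration by unary relations, we obtain in fpt time a sentence with $2(g(k)+3)$ variables that expresses acceptance.
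\end{proof}

\section{Discussion \& Conclusions}\label{sec:discussion}

We have extended the \PSPACE-completeness of \DBU{} to a completeness theorem for each of its intractable parameterizations. The proofs follow a correspondence with first-order logic, in which actions play the part of variables. Once the preconditions are small as well, the size and the modal depth of the statement play the parts of length and quantifier rank.

This has three consequences for \DBU{} as a model of ToM. First, the number of updates has a special position. If it is unbounded, then fixing all six other parameters leaves the problem \PSPACE-complete, even when only two kinds of action ever occur. If it is fixed, the problem is solvable in polynomial time. So, unless $\mathrm P=\PSPACE$, the problem $\kappa$-\DBU{} is in XP exactly when $u\in\kappa$.

Second, the classification shows where the order of reasoning matters. It was observed in \cite{prs16} that a small value of $o$ does not by itself give tractability. By Table~\ref{tab:main}, adding $o$ to $\kappa$ changes the row exactly when $\kappa$ contains $c$ and $u$ but neither $e$ nor $f$. The problem then moves from \FOv{} to \FOr, or to \FPT{} if $a$ and $p$ are parameters too.

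Third, an explanation of human performance by fixed-parameter tractability needs a moderate dependence on the parameters. Unless $\FPT=\AW$, every parameter set with even an elementary dependence contains both $e$ and $u$. Among these seven parameters, this singles out the explanation proposed in \cite{prs16}.

All of these are worst-case results, and we have not tried to minimize the fixed preconditions in Theorem~\ref{thm:fixed}. We also do not prove that the classes in Table~\ref{tab:main} are distinct, since they all coincide if $\mathrm P=\PSPACE$. By Theorem~\ref{thm:main}, whether two intractable parameterizations of \DBU{} are equivalent is now a question about first-order model checking alone.

\end{document}
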